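\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}

\title{Testing by betting with a credit history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistician who tests by betting with borrowed money must raise the usual rejection threshold $1/\alpha$. Wang, Koolen and Ramdas found the worst-case type 1 error of rejecting when the wealth $W_t$ reaches $g(L_t)$, assuming that the debt $L_t$ is never repaid and that $g(\ell)-\ell$ increases. We improve their theorem in three ways. First, we give a product formula for the exact worst-case error of \emph{every} threshold $g(L_1,\dots,L_t)$, with no condition on its shape. The formula stays exact under repayment for a class that includes all functions of current and peak debt. It yields valid thresholds that are linear in the debt, and the sharp $1/T$ correction at horizon $T$. Second, under the original assumptions, the original bound holds for a strictly larger event, and the resulting test cannot be enlarged further. Third, we extend the formula from crossing events to arbitrary nonnegative payoffs. We deduce that every e-value computed from wealth and debt is dominated by a mixture of fixed credit lines.
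\end{abstract}

\section{Introduction}

A lender reads a customer's whole credit history. One large loan is judged differently from a hundred small ones, and a repaid loan differently from an outstanding one. We ask how a statistician who bets against a null hypothesis on credit should be judged when this history is available.

In testing by betting \citep{shafer,rgvs}, evidence against the null is measured by the wealth earned from bets that the null regards as fair or unfavorable. Without credit, the wealth is a nonnegative supermartingale, and by the inequality of \citet{ville} it grows from $1$ to $1/\alpha$ with probability at most $\alpha$.

\citet{wkr} introduced borrowing into this game and proved a sharp version of Ville's inequality for it. Their threshold sees only the current debt and must rise at least as fast as that debt, which may never fall. We recall their theorem in Section~\ref{sec:background} and then address each of these restrictions.

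\section{Adding a credit history to borrowed betting}

\subsection{Background: Thresholds based on current liabilities}\label{sec:background}

In each round, Statistician adjusts their debt and then stakes their wealth on a bet offered by Casino.

\begin{definition}[Borrowed betting; \citealp{wkr}]
An \emph{instance} of the game consists of a filtration $\{\cF_t\}$, adapted payoffs $B_t\ge0$ with $\E(B_t\mid\cF_{t-1})\le1$, and predictable loans $\beta_t\ge-W_{t-1}$. The gross wealth and the liabilities are
\[
W_0=1,\qquad W_t=(W_{t-1}+\beta_t)B_t,\qquad L_t=\beta_1+\dots+\beta_t .
\]
\end{definition}

We consider two regimes. The game \emph{without repayment} requires $\beta_t\ge0$. The game \emph{with repayment} requires only $L_t\ge0$.

Call $g:[0,\infty)\to[1,\infty)$ a \emph{steep curve} if $g(\ell)-\ell$ is nondecreasing. The main result of \citet[Theorem 3.1]{wkr} is that, for a steep curve and without repayment,
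\begin{equation}\label{eq:wkr}
\sup\Pr(\exists t,\ W_t\ge g(L_t))=\alpha_g:=1-\Big(1-\frac1{g(0)}\Big)\exp\Big(-\int_0^\infty\frac{\dd\ell}{g(\ell)}\Big),
\end{equation}
where the supremum is over instances. The closest other result is that of \citet[Theorem 2.1]{kpl}. In our terms, they fix deterministic liabilities $0\le\ell_1\le\ell_2\le\cdots$ and targets $1<h_1\le h_2\le\cdots$, and show that
\begin{equation}\label{eq:kpl}
\sup\Pr(\exists t\ge1,\ W_t-\ell_t\ge h_t)=1-\frac{h_1-1}{h_1+\ell_1}\prod_{t\ge2}\frac{h_t+\ell_{t-1}}{h_t+\ell_t}.
\end{equation}
Thus \eqref{eq:wkr} allows adaptive borrowing but ignores how the debt arose, while \eqref{eq:kpl} accounts for each loan but requires all loans to be fixed in advance.

\subsection{Our contribution: Thresholds based on the whole history}

\textbf{Our goal} is to find the exact error of a rule that may use the entire borrowing history, when Statistician borrows adaptively. We obtain three results.

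\begin{itemize}
\item Theorem~\ref{thm:main} gives this error for any threshold $g(L_1,\dots,L_t)$. It contains both \eqref{eq:wkr} and \eqref{eq:kpl}, and under one condition it also covers repayment.
\item Theorem~\ref{thm:lower} keeps the assumptions and the right side of \eqref{eq:wkr} and enlarges the event on the left. The threshold can drop by an arbitrarily large factor, and no further enlargement is possible.
\item Theorem~\ref{thm:payoff} replaces the crossing event by any nonnegative function of the wealth and the borrowing history. It identifies all e-values of this form.
\end{itemize}

\subsection{Notations}

A \emph{schedule} is a finite nonempty sequence $\sigma=(\ell_1,\dots,\ell_t)$ of nonnegative numbers. In the game without repayment, schedules must also be nondecreasing. We write $\ell(\sigma)=\ell_t$, $\sigma_i=(\ell_1,\dots,\ell_i)$ and $L_{1:t}=(L_1,\dots,L_t)$. The relation $\sigma'\succeq\sigma$ means that the schedule $\sigma'$ equals or extends $\sigma$.

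The \emph{record schedule} $\bar\sigma$ is obtained from $\sigma$ by deleting every entry that is strictly smaller than an earlier one. It is nondecreasing and ends at $\max\sigma$. Without repayment, $\bar\sigma=\sigma$. Along a nondecreasing schedule, the fresh capital of round $i$ is
\[
\delta_1=1+\ell_1,\qquad \delta_i=\ell_i-\ell_{i-1}\quad(i\ge2).
\]
Suprema of probabilities and expectations run over all instances of the regime under discussion. We set $x/\infty=0$ and $0\cdot\infty=0$.

\section{History-dependent crossing probability of gross wealth}

Let $g$ be a Borel function from schedules to $[0,\infty]$. By playing $B_t=1$, Statistician can extend their schedule while keeping the net wealth $W_t-L_t$ fixed. The net wealth that they really need is therefore
\begin{equation}\label{eq:h}
h(\sigma)=\max\Big\{1,\ \inf_{\sigma'\succeq\sigma}\big(g(\sigma')-\ell(\sigma')\big)\Big\},
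\end{equation}
which we call the \emph{effective target}. It is nondecreasing under extension of $\sigma$. \citet{storopoli} uses a similar reduction to a greatest minorant for sums of adapted indicators.

\begin{theorem}\label{thm:main}
In the game without repayment, every Borel $g$ satisfies
\begin{equation}\label{eq:main}
\Pr\big(\exists t\ge1,\ W_t\ge g(L_{1:t})\big)\le\theta(g):=1-\inf_{\sigma}\prod_{i=1}^t\Big(1-\frac{\delta_i}{h(\sigma_i)+\ell_i}\Big),
\end{equation}
where $\sigma=(\ell_1,\dots,\ell_t)$ runs over nondecreasing schedules of all lengths. Moreover,
\begin{equation}\label{eq:tight}
\sup\Pr\big(\exists t\ge1,\ W_t\ge g(L_{1:t})\big)=\theta(g).
\end{equation}
Both statements also hold in the game with repayment, provided that
\begin{equation}\label{eq:R}
h(\bar\sigma)\le h(\sigma)\quad\text{for every schedule }\sigma.\tag{R}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and condition \eqref{eq:R} is discussed in Appendix~\ref{app:R}. Statistician may choose among a continuum of schedules in response to the data, yet no union bound is paid for this choice. Once $g$ is replaced by its effective target, the error is that of the worst deterministic schedule. Taking $g=\infty$ off one fixed sequence of liabilities gives \eqref{eq:kpl}.

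Our first application removes both assumptions from \eqref{eq:wkr}.

\begin{corollary}\label{cor:curve}
Let $M_t=\max_{i\le t}L_i$, and consider either of the following rules, with $g$ an arbitrary Borel function into $[0,\infty]$.
\begin{enumerate}
\item Without repayment, reject when $W_t\ge g(L_t)$. Put
\[h(m)=\max\Big\{1,\inf_{x\ge m}(g(x)-x)\Big\}.\]
\item With repayment, reject when $W_t\ge g(L_t,M_t)$. Put
\[h(m)=\max\Big\{1,\inf_{y\ge m,\ 0\le x\le y}(g(x,y)-x)\Big\}.\]
\end{enumerate}
In both cases the worst-case rejection probability is
\[
1-\Big(1-\frac1{h(0)}\Big)\exp\Big(-\int_0^\infty\frac{\dd m}{h(m)+m}\Big).
\]
\end{corollary}

\begin{proof}
The effective target of $\sigma$ is $h(\max\sigma)$, so \eqref{eq:R} holds. If $h(0)=1$, the schedule $(0)$ gives $\theta(g)=1$. Otherwise set $\ell_0=-1$ and $h=h(0)$ on $[-1,0]$. For a nondecreasing schedule,
\begin{equation}\label{eq:riemann}
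-\log\prod_{i=1}^t\Big(1-\frac{\delta_i}{h(\ell_i)+\ell_i}\Big)=\sum_{i=1}^t\int_{\ell_{i-1}}^{\ell_i}\frac{\dd x}{h(\ell_i)+x}\le\int_{-1}^\infty\frac{\dd x}{h(x)+x}.
\end{equation}
The monotone function $h$ has at most countably many discontinuities. By monotone convergence, the schedules $(0,2^{-k},2\cdot2^{-k},\dots,k)$ therefore approach the right side as $k\to\infty$. The integral over $[-1,0]$ equals $-\log(1-1/h(0))$.
\end{proof}

In words, the effect of repayment depends on what the rule remembers. If it uses only $L_t$ and is finite anywhere, then $h$ is a finite constant and the worst-case error is $1$. This confirms the caution of \citet[Appendix A.1]{wkr}. For a steep curve $g$, however, the threshold $g(M_t)-(M_t-L_t)$ has worst-case error exactly $\alpha_g$. Each repaid dollar may thus lower the threshold by a dollar.

The corollary also shows that a curve with error below $1$ must satisfy $g(\ell)/\ell\to\infty$, since $1/(h(m)+m)$ is then nonincreasing and integrable. A rule that counts loans escapes this.

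\begin{corollary}\label{cor:linear}
Let $J_t=\#\{i\le t:\beta_i>0\}$ and $1<a_0\le a_1\le\dots\le\infty$. Without repayment,
\[
\sup\Pr\big(\exists t,\ W_t\ge a_{J_t}(1+L_t)\big)=1-\prod_{j\ge0}(1-1/a_j).
\]
\end{corollary}

\begin{proof}
The quantity $a_j(1+\ell)-\ell$ exceeds $1$ and is nondecreasing in $j$ and $\ell$, so it is the effective target. The $i$th factor in \eqref{eq:main} is then $1-\delta_i/(a_{J_i}(1+\ell_i))\ge1-1/a_{J_i}$. It equals $1$ unless $\delta_i>0$, and the rounds with $\delta_i>0$ have distinct values of $J_i$. This proves ``$\le$''. For equality, use $(0,K,K^2,\dots,K^n)$, and let $K\to\infty$ and then $n\to\infty$.
\end{proof}

For example, a Statistician allowed one loan, of any size and at any time, may reject at level $0.05$ when $W_t\ge40(1+L_t)$.

Finally, Theorem~\ref{thm:main} sharpens \eqref{eq:wkr} for experiments of bounded length.

\begin{proposition}\label{prop:horizon}
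Let $g$ be a steep curve with $\alpha_g<1$. Without repayment,
\[
p_T:=\sup\Pr(\exists t\le T,\ W_t\ge g(L_t))=1-\inf_{0\le\ell_1\le\dots\le\ell_T}\prod_{i=1}^T\Big(1-\frac{\delta_i}{g(\ell_i)}\Big).
\]
If $g$ is continuously differentiable, and $\rho=\sqrt{g'-1}/g$ is integrable and eventually nonincreasing, then
\[
p_T=\alpha_g-\frac{1-\alpha_g}{2T}\Big(\int_0^\infty\rho(\ell)\dd\ell\Big)^2+o(1/T).
\]
\end{proposition}

The proof is in Appendix~\ref{app:horizon}. For the quadratic curves $g(\ell)=c+\ell+\gamma\ell^2$ proposed by \citet{wkr}, the gap $\alpha_g-p_T$ is asymptotic to $(1-\alpha_g)\pi^2/((1+2\sqrt{c\gamma})T)$. A gap of order $1/T$ also appears in the problem of \citet{storopoli}.

\section{A lower threshold with the same crossing probability}

The bound $\alpha_g$ cannot be lowered, but the event that it controls can be enlarged if the rule may also look at past payoffs. In this section there is no repayment, and $g$ is a steep curve with $\alpha_g<1$. Let $q(\ell)=\exp(-\int_\ell^\infty\dd x/g(x))$, and define
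\[
X_0=\frac1{g(0)},\qquad Y_t=1-(1-X_{t-1})\frac{q(L_{t-1})}{q(L_t)},\qquad X_t=Y_tB_t .
\]
The predictable quantity $Y_t$ is a convex combination of $1$ and $X_{t-1}$, so $X_t\ge0$.

\begin{theorem}\label{thm:lower}
The test that rejects when $X_t\ge1$ has the following properties.
\begin{enumerate}
\item Its type 1 error is at most $\alpha_g$.
\item It has rejected by time $t$ whenever $W_rB_{r+1}\cdots B_t\ge g(L_r)$ for some $0\le r\le t$. In particular,
\begin{equation}\label{eq:union}
\Pr\big(\exists\,0\le r\le t,\ W_rB_{r+1}\cdots B_t\ge g(L_r)\big)\le\alpha_g .
\end{equation}
\item Fix any finite sequence of loans and payoffs along which $X$ stays below $1$. If the test is changed to reject on this sequence as well, its error exceeds $\alpha_g$ in some instance.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The process $K_t=1-q(L_t)(1-X_t)$ is nonnegative, starts at $\alpha_g$, and satisfies
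\[
K_t-K_{t-1}=q(L_t)Y_t(B_t-1).
\]
It is thus a supermartingale. Since $X_t\ge1$ exactly when $K_t\ge1$, Ville's inequality applies.

(2) As observed by \citet{wkr}, $\phi=q/g$ is nonincreasing. Indeed, for $x\le y$ steepness gives $q(y)/q(x)\le(g(x)+y-x)/g(x)\le g(y)/g(x)$. Since $q$ is a primitive of $\phi$, we get $q(L_t)-q(L_{t-1})\ge\phi(L_t)\beta_t$. Induction on the identity
\[
q(L_t)X_t=\big(q(L_{t-1})X_{t-1}+q(L_t)-q(L_{t-1})\big)B_t
\]
now yields $q(L_t)X_t\ge\phi(L_t)W_t$, that is, $X_t\ge W_t/g(L_t)$. Also $X_i\ge X_{i-1}B_i$ whenever $X_{i-1}<1$. So if the test has not rejected before $t$, then $X_t\ge X_rB_{r+1}\cdots B_t\ge1$.

(3) Let the sequence have payoffs $b_1,\dots,b_t$, and let $y_i\in[0,1)$ be the value of $Y_i$ along it. While the sequence is being followed, take its loans, and let $B_i$ have mean one on
\[
\{0,b_i\}\ \text{ if } b_i\ge1,\qquad \{b_i,1/y_i\}\ \text{ if } b_i<1 \text{ and } y_i>0.
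\]
In the remaining case put $B_i=b_i$. After a departure from the sequence, play $\beta_i=0$, $B_i=1$ through round $t$. Then $\E K_t=\alpha_g$. The whole sequence occurs with some probability $\pi>0$, and on it $K_t=k<1$. Off the sequence, $X_t\in\{0,1\}$.

Off the sequence, when $X_t=0$, borrow up to a large level $\Lambda$ and let $B_{t+1}$ have mean one on $\{0,1/Y_{t+1}\}$. This leads to rejection with conditional probability $Y_{t+1}=1-q(L_t)/q(\Lambda)$, which tends to $K_t$ as $\Lambda\to\infty$. The error of the changed test therefore tends to $\alpha_g+\pi(1-k)>\alpha_g$.
\end{proof}

The case $r=t$ of \eqref{eq:union} is the inequality in \eqref{eq:wkr}. The case $r=0$ is the leverage test of \citet[Theorem 4.2]{wkr}, which monitors $B_1\cdots B_t$, run at threshold $g(0)$. So that test can be added to the curve test at no extra error.

The gain is unbounded. After a first-round loan of $\ell$, our threshold for $W_1$ is $(1+\ell)/Y_1$, which is asymptotic to $\ell/\alpha_g$ as $\ell\to\infty$. The original threshold satisfies $g(\ell)/\ell\to\infty$.

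\section{Further generalization: from thresholds to e-values}

Let $F(w,\sigma)\in[0,\infty]$ be a Borel function of a wealth $w\ge0$ and a schedule $\sigma$. Its \emph{value} is
\[
V(F)=\sup\E\big[F(W_\tau,L_{1:\tau});\ \tau<\infty\big],
\]
where the supremum is also over stopping times $\tau\ge1$. Thus $F$ is an e-value under optional stopping exactly when $V(F)\le1$. Crossing probabilities correspond to $F=\mathbf 1\{w\ge g(\sigma)\}$.

In analogy with \eqref{eq:h}, let
\[
F^*(w,\sigma)=\sup_{\sigma'\succeq\sigma}F\big(w-\ell(\sigma)+\ell(\sigma'),\sigma'\big),
\]
where every added entry of $\sigma'$ must be at least $\ell(\sigma)-w$, so that Statistician can afford it. Let $\widehat F(z,\sigma)$ be the supremum of $\E F^*(\xi,\sigma)$ over random variables $\xi\ge0$ with mean $z$ and at most two values.

\begin{definition}\label{def:rate}
An \emph{exchange rate with budget} $v<\infty$ is a function $\lambda$ from nondecreasing schedules to $[0,\infty)$ that is nonincreasing under extension and satisfies
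\[
u(\sigma):=v-\sum_{i=1}^t\lambda(\sigma_i)\delta_i\ge0\qquad\text{for all nondecreasing }\sigma=(\ell_1,\dots,\ell_t).
\]
Its \emph{account} is $K(w,\sigma)=u(\bar\sigma)+\lambda(\bar\sigma)\big(w-\ell(\sigma)+\ell(\bar\sigma)\big)$.
\end{definition}

Each fresh dollar is charged to the budget at the current rate. The account is the unspent budget plus the wealth and the repaid credit, both valued at the current rate.

\begin{theorem}\label{thm:payoff}
Let $F$ be Borel. In the game with repayment, assume also that
\begin{equation}\label{eq:R2}
F^*(w,\sigma)\le F^*\big(w-\ell(\sigma)+\ell(\bar\sigma),\bar\sigma\big)\quad\text{for all }w,\sigma.
\end{equation}
Then
\begin{equation}\label{eq:value}
V(F)=\sup\ \sum_{i=1}^tp_i\,\widehat F(z_i,\sigma_i)\prod_{j<i}(1-p_j),
\end{equation}
over nondecreasing schedules and numbers $p_i\in[0,1]$, $z_i\ge0$ with $p_iz_i\le\delta_i$. Moreover, for finite $v$, we have $V(F)\le v$ if and only if $F$ is bounded above by the account of an exchange rate with budget $v$.
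\end{theorem}

The proof is in Appendix~\ref{app:payoff}. Domination of e-processes by affine bets is known for hypotheses defined by conditional constraints \citep{clerico}, and our proof uses the familiar separating-line step. What is new here is the formula \eqref{eq:value}, and the fact that the rate can be taken nonincreasing and independent of all past wealths. When $F$ sees only the current debt, this gives an explicit description.

\begin{corollary}\label{cor:mixture}
Without repayment, a Borel function $F(w,\ell)$ of wealth and current liabilities has $V(F)\le1$ if and only if, for some probability measure $\mu$ on $[0,\infty]$,
\[
F(w,\ell)\le E_\mu(w,\ell):=\mu(\{\infty\})+\int_{[\ell,\infty)}\frac{w-\ell+c}{1+c}\,\mu(\mathrm dc)\qquad\text{for all }w,\ell\ge0.
\]
No $E_\mu$ is bounded above by a different one.
\end{corollary}

\begin{proof}
For each $c$, the process $\mathbf 1\{L_t\le c\}(W_t-L_t+c)/(1+c)$ is a nonnegative supermartingale starting at $1$, because its indicator is predictable and nonincreasing. This proves sufficiency.

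Suppose $V(F)\le1$. We look for a nonincreasing $\phi:[0,\infty)\to[0,1]$ such that, for every $\ell$,
\begin{equation}\label{eq:phi}
F(w,\ell)\le1-\phi(0)-\int_0^\ell\phi(x)\dd x+\phi(\ell)w\qquad\text{for all }w\ge0.
\end{equation}
Take an exchange rate with budget $1$ from Theorem~\ref{thm:payoff}. Given $0=\ell_1<\dots<\ell_t$, let $\phi$ equal $\lambda(\sigma_1)$ at $0$, equal $\lambda(\sigma_i)$ on $(\ell_{i-1},\ell_i]$ for $i\ge2$, and vanish beyond $\ell_t$. Then \eqref{eq:phi} holds at $\ell_1,\dots,\ell_t$.

The nonincreasing functions into $[0,1]$ form a compact set under pointwise convergence. On this set $\int_0^\ell\phi$ is continuous, being a uniform limit of Riemann sums. So each $\ell$ imposes a closed condition, and the finite intersection property gives one $\phi$ for all $\ell$.

Setting $w=0$ shows $\phi(0)+\int_0^\infty\phi\le1$. Making $\phi$ left-continuous on $(0,\infty)$ can only raise the right side of \eqref{eq:phi}, and then $\phi(\ell)=\nu([\ell,\infty))$ for a finite measure $\nu$. The measure $\mu(\mathrm dc)=(1+c)\nu(\mathrm dc)$ has mass $\phi(0)+\int_0^\infty\phi$. With the remaining mass placed at $\infty$, the right side of \eqref{eq:phi} is $E_\mu$.

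Finally, every $\mu$ arises in this way from a unique $\phi$. Suppose $E_\mu\le E_{\tilde\mu}$. Letting $w\to\infty$ gives $\phi\le\tilde\phi$. Setting $w=0$ then forces $\phi=\tilde\phi$ at $0$ and almost everywhere, hence everywhere by left-continuity.
\end{proof}

The integrand is the normalized wealth of someone who draws a credit line $c$ at the outset and is disqualified on exceeding it. The functions in \eqref{eq:phi} are of the type introduced by \citet{ay}; see also \citet{nik}. \citet{obloj} characterizes such functions among local martingales of Brownian motion and its maximum, and \citet{dawid} prove a related mixture characterization for the running maximum of a bettor's wealth.

\section{Summary}

Without repayment, the worst-case error of any threshold built from the borrowing history is given by the product formula \eqref{eq:main}, and the value of any payoff is given by \eqref{eq:value}. The curve-crossing bound of \citet{wkr} is the case in which the product becomes a Riemann sum. Their test can moreover be enlarged, at the same level, to one that admits no further enlargement.

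Two limits remain. With repayment, our formulas need \eqref{eq:R} or \eqref{eq:R2}, and we prove only that they are lower bounds otherwise. We also give no formula for arbitrary thresholds that depend on past wealths.

\appendix

\section{On the history-dependent bound (Theorem~\ref{thm:main})}

\subsection{The condition on repayment}\label{app:R}

Let $\sigma^\circ$ be obtained from $\sigma$ by the same deletions as $\bar\sigma$, except that the last entry is always kept. If $g(\sigma^\circ)\le g(\sigma)$ for all $\sigma$, then \eqref{eq:R} holds. Indeed, whenever $\sigma'\succeq\sigma$, the schedule $(\sigma')^\circ$ extends $\bar\sigma$ and has the same last entry as $\sigma'$.

This covers every threshold that depends arbitrarily on the current and peak debt, and is nondecreasing in the number of rounds, the number of loans, the total amount ever borrowed, and the accumulated debt $\sum_i\ell_i$.

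The condition cannot simply be dropped. Take $b,C>1$, and let $g=b+C$ on the schedule $(1,0,C)$ and $g=\infty$ elsewhere. Then $\theta(g)=2/(b+1)$. Following that schedule and betting only in the third round achieves the larger probability $(1+C)/(b+C)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

As in \citet{kpl} and \citet{wkr}, the upper bound comes from an auxiliary process that is affine in the wealth. Their coefficients are computed from a known future curve. Here the future schedule is unknown, so we compute the coefficients forward from a budget, as in Definition~\ref{def:rate}. The lower bound adapts the floor-hugger martingale of \citet{kpl}, a form of bold play \citep{ds}.

\begin{lemma}\label{lem:rate}
In either regime, if a Borel $F\ge0$ is bounded above by the account $K$ of an exchange rate with budget $v$, then $V(F)\le v$. The exchange rate need not be measurable.
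\end{lemma}

\begin{proof}
\underline{Step 1: One round.} Put $\ell(\emptyset)=0$ and $K(1,\emptyset)=v$. Let $\sigma'=(\sigma,\ell')$ be a schedule, let $w\ge0$ (with $w=1$ if $\sigma=\emptyset$), and suppose that the stake $s=w+\ell'-\ell(\sigma)$ is nonnegative.

If $\sigma=\emptyset$ or $\ell'<\max\sigma$, then $K(s,\sigma')=K(w,\sigma)$. Otherwise $\overline{\sigma'}=(\bar\sigma,\ell')$, and
\[
K(s,\sigma')-K(w,\sigma)=\big(\lambda(\overline{\sigma'})-\lambda(\bar\sigma)\big)\big(w-\ell(\sigma)+\ell(\bar\sigma)\big)\le0.
\]
Since $K(\cdot,\sigma')$ is affine, in all cases
\begin{equation}\label{eq:step}
K(w',\sigma')\le K(w,\sigma)+\lambda(\overline{\sigma'})(w'-s)\qquad(w'\ge0).
\end{equation}

\underline{Step 2: Integration.} For Borel $\lambda$, optional stopping would finish the proof. In general we integrate only Borel functions. Fix an instance and a stopping time $\tau\ge1$, and write $Z_t=(W_t,L_{1:t})$. Choose Borel versions of
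\begin{itemize}
\item the probability $r_t(z)$ of $\tau=t$ given $Z_t=z$ and $\tau\ge t$, with $r_0=0$;
\item the law $P_t$ of $L_{t+1}$ given $Z_t=z$ and $\tau>t$;
\item the law $Q_t$ of $W_{t+1}$ given $Z_t=z$, $L_{t+1}=\ell'$ and $\tau>t$.
\end{itemize}
Almost surely, $P_t$ charges only values $\ell'$ allowed in Step 1. Almost surely, $Q_t$ has mean at most $s$, because it conditions on $\cF_t$-measurable quantities. We make both properties hold everywhere by using point masses at $\ell(\sigma)$ and at $0$, respectively, on the exceptional Borel null sets.

Fix $T\ge1$, and define Borel functions
\[
f_T=F,\qquad f_t=r_tF+(1-r_t)\iint f_{t+1}\dd Q_t\dd P_t\quad(0\le t<T),
\]
omitting the first term at $t=0$. Backward induction gives $\E[f_t(Z_t);\tau\ge t]=\E[F(Z_{\tau\wedge T});\tau\ge t]$. By \eqref{eq:step}, it also gives $f_t\le K$ pointwise. Hence $\E[F(Z_\tau);\tau\le T]\le f_0(1,\emptyset)\le v$, and we let $T\to\infty$.
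\end{proof}

\begin{proof}[Part I: The upper bound \eqref{eq:main}]
We may assume $\theta=\theta(g)<1$. Then $h>1$ on schedules of length one, since otherwise a first factor in \eqref{eq:main} would vanish. Hence $h>1$ everywhere, and so $h(\sigma)\le g(\sigma)-\ell(\sigma)$.

Along a nondecreasing schedule, write $h_t=h(\sigma_t)$ and let $\Pi_t$ be the product of the first $t$ factors in \eqref{eq:main}, with $\Pi_0=1$. By the definition of $\theta$, we have $\Pi_t\ge1-\theta$. Set
\[
q_t=\frac{1-\theta}{\Pi_t}\in(0,1],\qquad\lambda(\sigma_t)=\frac{q_t}{h_t+\ell_t}.
\]
Then $q_{t-1}=q_t-\lambda(\sigma_t)\delta_t$, so with budget $\theta$ we get $u(\sigma_t)=1-q_t\ge0$. For $t\ge2$,
\[
\lambda(\sigma_t)=\frac{q_{t-1}}{h_t+\ell_{t-1}}\le\frac{q_{t-1}}{h_{t-1}+\ell_{t-1}}=\lambda(\sigma_{t-1}).
\]
Thus $\lambda$ is an exchange rate with budget $\theta$.

Now let $\sigma$ be any schedule and $w\ge g(\sigma)$. Condition \eqref{eq:R}, which is automatic without repayment, gives $w-\ell(\sigma)\ge h(\sigma)\ge h(\bar\sigma)$. In particular $h(\bar\sigma)$ is finite, and
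\[
K(w,\sigma)\ge u(\bar\sigma)+\lambda(\bar\sigma)\big(h(\bar\sigma)+\ell(\bar\sigma)\big)=1.
\]
Apply Lemma~\ref{lem:rate} to $F=\mathbf 1\{w\ge g(\sigma)\}$ and the first crossing time.
\end{proof}

\begin{proof}[Part II: The lower bound in \eqref{eq:tight}]
Fix a nondecreasing schedule $(\ell_1,\dots,\ell_t)$ and $\varepsilon>0$. Put $z_i=h(\sigma_i)+\ell_i+\varepsilon>\delta_i$. Until their first win, Statistician follows the schedule and so stakes exactly $\delta_i$ in round $i$. The bet returns wealth $z_i$ with probability $\delta_i/z_i$, and $0$ otherwise. If $z_i=\infty$, it returns $0$.

After a win in round $i$, the net wealth is $h(\sigma_i)+\varepsilon$. By \eqref{eq:h}, some $\sigma'\succeq\sigma_i$ has $g(\sigma')-\ell(\sigma')\le h(\sigma_i)+\varepsilon$. Statistician follows $\sigma'$ with payoffs $B=1$. This is allowed because the net wealth is positive and the liabilities are nonnegative, and the threshold is reached at the end of $\sigma'$.

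The crossing probability is therefore at least $1-\prod_i(1-\delta_i/z_i)$. Let $\varepsilon\to0$ and optimize over the schedule. This part does not use \eqref{eq:R}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:horizon}}\label{app:horizon}

Write $h(\ell)=g(\ell)-\ell$, and make the threshold infinite after round $T$. The effective target is then $h(\ell(\sigma))$ up to length $T$ and infinite afterwards. Theorem~\ref{thm:main} gives the first formula, since shorter schedules can be padded by repeating their last entry.

As $\alpha_g<1$, we have $h(\ell)/\ell\to\infty$, so $C=\sup g/h$ is finite. Put $h=h(0)$ on $[-1,0]$, $h(\infty)=\infty$, and
\[
D(a,b)=\int_a^b\Big(\frac1{h(x)+x}-\frac1{h(b)+x}\Big)\dd x.
\]
By \eqref{eq:riemann}, $1-p_T=(1-\alpha_g)e^{\Delta_T}$. Here $\Delta_T$ is the infimum of $\sum D(a,b)$, summed over cells, among partitions of $[-1,\infty)$ by at most $T$ points of $[0,\infty)$. Adding a point never increases this sum, and $D(-1,0)=0$. With $m(a,b)=\int_a^b\rho$ and $I=m(0,\infty)$, it suffices to show $T\Delta_T\to I^2/2$.

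For $0\le a<b\le\infty$, Tonelli's theorem gives
\[
D(a,b)=\int_a^b\!\int_x^b\frac{h'(y)}{(h(y)+x)^2}\dd y\dd x=\int_a^b\rho(y)^2(y-a)\frac{h(y)+y}{h(y)+a}\dd y.
\]
Fix $R>0$ beyond which $\rho$ is nonincreasing. If $a\ge R$, then $\rho(y)(y-a)\le m(a,y)$, so $D(a,b)\le Cm(a,b)^2/2$. For cells inside $[0,R]$, uniform continuity gives
\[
D(a,b)=m(a,b)^2/2+o((b-a)^2)
\]
uniformly as $b-a\to0$. Fix $\varepsilon>0$, and let $\Gamma$ consist of $\lceil\varepsilon T\rceil+1$ equally spaced points from $0$ to $R$. Uniformly over partitions containing $\Gamma$, these error terms add up to $o(1/T)$.

For the lower bound, add $\Gamma$ to any partition with at most $T$ points. At most $T+\lceil\varepsilon T\rceil$ cells lie in $[0,R]$, so the Cauchy--Schwarz inequality gives
\[
\liminf_T T\Delta_T\ge\frac{m(0,R)^2}{2(1+\varepsilon)}.
\]
For the upper bound, cut $[0,\infty)$ into $T$ cells with $m=I/T$, and add $\Gamma$. This gives
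\[
\Delta_{T+\lceil\varepsilon T\rceil+1}\le\frac I{2T}\big(m(0,R)+Cm(R,\infty)\big)+o(1/T).
\]
Since $\Delta_T$ is nonincreasing, $\limsup_T T\Delta_T\le(1+\varepsilon)I\big(m(0,R)+Cm(R,\infty)\big)/2$. Let $\varepsilon\to0$ and $R\to\infty$. \qed

\section{Proof of the value formula (Theorem~\ref{thm:payoff})}\label{app:payoff}

Let $U(\emptyset)$ denote the right side of \eqref{eq:value}. We show that $U(\emptyset)\le V(F)$, and that $U(\emptyset)\le v<\infty$ yields an exchange rate with budget $v$ whose account dominates $F$. Together with Lemma~\ref{lem:rate}, these two facts prove both claims.

\begin{proof}[Part I: The lower bound]
Fix a nondecreasing schedule, numbers $p_i,z_i$ as in \eqref{eq:value}, and variables $\xi_i\ge0$ with mean $z_i$ and at most two values. In round $i$, toss an independent coin with success probability $p_i$. Until the first success, Statistician follows the schedule and stakes $\delta_i$. The bet returns $\xi_i$ on success and $0$ on failure, which is allowed because $p_iz_i\le\delta_i$.

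After a success, Statistician plays $B=1$ along an affordable extension of $\sigma_i$, chosen according to $\xi_i$, and stops. Taking the supremum over these finitely many extensions, and then over the $\xi_i$, gives the sum in \eqref{eq:value}.
\end{proof}

\begin{proof}[Part II: Construction of the exchange rate]
Suppose $U(\emptyset)\le v<\infty$. For a nondecreasing schedule $\sigma_t$, let $U(\sigma_t)\ge0$ be the supremum of
\[
\sum_{i>t}p_i\widehat F(z_i,\sigma_i)\prod_{t<j<i}(1-p_j)
\]
over its finite nondecreasing extensions, with the same constraints on $p_i$ and $z_i$. Put $\sigma_0=\emptyset$. Prepending one round gives
\begin{equation}\label{eq:dp}
p\,\widehat F(z,\sigma_t)+(1-p)U(\sigma_t)\le U(\sigma_{t-1})\qquad(0\le p\le1,\ pz\le\delta_t).
\end{equation}
The definition of $F^*$ gives
\begin{equation}\label{eq:shift}
F^*(w+\delta_t,\sigma_t)\le F^*(w,\sigma_{t-1})\qquad(t\ge2,\ w\ge0).
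\end{equation}
Starting from $u(\emptyset)=v$, we define $\lambda(\sigma_t)$ and $u(\sigma_t)=u(\sigma_{t-1})-\lambda(\sigma_t)\delta_t$ by induction on $t$, so that
\begin{enumerate}
\item[(i)] $F^*(w,\sigma_t)\le u(\sigma_t)+\lambda(\sigma_t)w$ for all $w\ge0$;
\item[(ii)] $\lambda(\sigma_t)\le\lambda(\sigma_{t-1})$ if $t\ge2$;
\item[(iii)] $u(\sigma_t)\ge U(\sigma_t)$.
\end{enumerate}
If $\delta_t=0$, then $t\ge2$ and we keep the previous rate. The three properties follow from \eqref{eq:shift} and from \eqref{eq:dp} with $p=0$. So assume $\delta=\delta_t>0$, and write $k=u(\sigma_{t-1})\ge U(\sigma_{t-1})$ and $f=F^*(\cdot,\sigma_t)$. Define
\[
\lambda(\sigma_t)=\sup_{b>\delta}\frac{(f(b)-k)^+}{b-\delta}.
\]

\underline{Step 1: Domination.} Taking $p=1$ and $z=\delta$ in \eqref{eq:dp} gives $\widehat F(\delta,\sigma_t)\le k$. Hence $f(\delta)\le k$, the function $f$ is finite, and
\[
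\frac{f(b)-k}{b-\delta}\le\frac{k-f(a)}{\delta-a}\qquad(0\le a<\delta<b).
\]
Since $f\ge0$, letting $b\to\infty$ shows that the right side is nonnegative. It therefore bounds $\lambda(\sigma_t)$. So $\lambda(\sigma_t)$ is finite, and $f(w)\le k+\lambda(\sigma_t)(w-\delta)$ for all $w\ge0$. This is (i).

\underline{Step 2: Monotonicity.} For $t\ge2$ and $b>\delta$, inequality \eqref{eq:shift} and the previous case of (i) give $f(b)\le k+\lambda(\sigma_{t-1})(b-\delta)$. This implies (ii).

\underline{Step 3: The budget suffices.} Apply \eqref{eq:dp} first with $p=0$, and then with $z=b>\delta$ and $p=\delta/b$. Since $\widehat F\ge F^*$, we obtain
\[
U(\sigma_t)\le k\qquad\text{and}\qquad U(\sigma_t)\le k-\delta\,\frac{f(b)-k}{b-\delta}.
\]
Together these give $U(\sigma_t)\le k-\delta\lambda(\sigma_t)$, which is (iii).

By (ii) and (iii), $\lambda$ is an exchange rate with budget $v$. Condition \eqref{eq:R2} is automatic without repayment. Combining it with (i), for every schedule $\sigma$,
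\[
F(w,\sigma)\le F^*(w,\sigma)\le F^*\big(w-\ell(\sigma)+\ell(\bar\sigma),\bar\sigma\big)\le K(w,\sigma).\qedhere
\]
\end{proof}

\end{document}
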